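# FEW UPDATES, LONG HORIZONS: WHAT A ROBUST RISK BOUND MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust dynamic programming bounds the endpoint risk of an uncertain Markov chain by letting its transition rule change at every step. We show that almost all of those changes are unnecessary. For any convex row constraints on $N$ states and any horizon $H$, a schedule of $O(\log^5 H)$ frozen phases attains the bound within a factor $(NH)^{O(\log^5 H)}$. The result needs no mixing, discounting, or lower bound on probabilities. Logarithmically many phases are necessary, and the factor cannot be made polynomial. For a single frozen kernel, the worst logarithmic gap equals the size of the largest communicating class, up to polylogarithmic factors. Approximating frozen risk within $2^{N^{1-\delta}}$ is NP-hard, yet $O(\log\log H)$ untested state bits reduce the gap to a quasi-polynomial one.

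## 1 INTRODUCTION

Suppose an evaluator tests a memory compactor and reports a bound on its failure probability after $H$ steps. The developer objects that the bound allows a different compactor at every step, whereas the deployed one is replaced only at occasional releases. The objection matters if rare replacement makes the worst case far smaller. The usual computation gives no way to tell.

*Local Tests, Long Horizons* (Anonymous, 2026) isolates this temporal relaxation as one source of conservatism in reset testing. It exhibits gaps on two and four states and brackets frozen risk for a four-state family. The size of the gap for general systems is left undetermined.

We take up three questions. How many changes of rule does the worst case need? How far below it can a frozen rule be? Can an efficient bound exploit the difference?

The first answer is our main theorem: polylogarithmically many changes suffice, up to a quasi-polynomial factor. Their number does not depend on the state space. Equivalently, every finite-horizon Markov decision process with a nonnegative terminal reward has a policy with polylogarithmically many stationary phases that is optimal within that factor. With only logarithmically many phases, the factor can still be $\exp(H^{1/2-o(1)})$.

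The second answer follows from the first. The frozen gap can be exponential in the size of the largest communicating class, but it is only quasi-polynomial in everything else. In particular, it is quasi-polynomial for systems that never return to a state they have left.

The third answer is negative. Exponential frozen gaps are NP-hard to detect, and they disappear if the tested state omits a few bits.

These results are asymptotic and concern risk on a logarithmic scale. Their constants are too large to improve numerical bounds for small systems.

## 2 Related work

Frozen and time-varying row uncertainty give the same worst case for discounted objectives (Iyengar, 2005; Nilim & El Ghaoui, 2005) and for hitting times and probabilities (Krak et al., 2019). They differ at a fixed horizon (Campos et al., 2004; Anonymous, 2026). Iskandar (2026) notes that they agree when a time-invariant optimizer exists, and that global optimization is needed otherwise. Exact interval-matrix cubing is NP-hard (Kosheleva et al., 2005).

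For nonnegative matrices with independently chosen rows, one matrix attains the best asymptotic growth rate (Blondel & Nesterov, 2009; see also Rothblum, 1984). This does not give a uniform comparison of entries at a given horizon. Turnpike theorems (Shapiro, 1968) leave a nonstationary part whose length depends on the model. Stationary approximations in horizon-free reinforcement learning concern accumulated visits (Li et al., 2021; Zhang et al., 2022). Chatterjee & Ibsen-Jensen (2012) study memory for reachability within a deadline. Neither objective requires occupying a set at one exact time.

The closest antecedent of our argument is the logarithmic support bound of Eisenbrand & Shmonin (2006), which exchanges subsets with equal sums. Such exchanges simplify a single walk. Endpoint risk can be spread over exponentially many walks, and their combined weight must be retained. We know of no earlier quasi-polynomial comparison for general chains. Appendix A credits the other ingredients.

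## 3 Model and update budget

Let $\mathcal E$ have $N$ states. For each $x$, a test supplies a nonempty compact convex set $\mathcal Q_x$ of probability vectors. Write
$$\mathcal C=\{P:\ P(x,\cdot)\in\mathcal Q_x\text{ for every }x\}.$$
Exact moments, declared supports, and tail confidence regions all have this form. For a Markov decision process, $\mathcal Q_x$ is the convex hull of the action rows.

Fix an initial law $\mu$, a loss $L:\mathcal E\to[0,1]$, and a horizon $H\ge2$. Define
$$D_H=\max_{P_1,\dots,P_H\in\mathcal C}\mu P_1\cdots P_HL,\qquad 
S_H^{(r)}=\max_{\substack{P_1,\dots,P_r\in\mathcal C\\ \ell_1+\dots+\ell_r=H}}\mu P_1^{\ell_1}\cdots P_r^{\ell_r}L. \tag{1}$$
The $\ell_i$ are nonnegative integers, and each factor $P_i^{\ell_i}$ is a *phase*. Kernels and switching times are fixed before deployment. The frozen worst case is $S_H=S_H^{(1)}$.

Robust dynamic programming computes $D_H$ with $NH$ linear optimizations over rows. It also bounds every history-dependent process with compatible rows. Logarithms without a subscript are natural.

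## 4 How many updates does the worst case need?

### 4.1 Polylogarithmically many phases suffice

**Theorem 1 (Few updates attain the robust bound).** *There is an absolute constant $C$ such that, for every model in Section 3 and $r=\lceil C\log^5H\rceil$,*
$$S_H^{(r)}\le D_H\le (NH)^r\,S_H^{(r)}. \tag{2}$$
*The same holds when the $\mathcal Q_x$ are nonempty compact convex sets of arbitrary nonnegative vectors.*

The last sentence covers maximization of $\log\mathbb E\exp(\text{total reward})$. There the additive loss is $O(\log^5H\,\log(NH))$, whatever the size of the rewards.

The proof cuts an optimal schedule into legs and averages the kernels on each leg under its conditioned occupation law. Averaging preserves expected transition counts, but it makes the length of the leg random. We show that all but a small fraction of the legs can be averaged while the others restore the total length exactly. Each such round halves the time that remains unfrozen. Appendix B gives the proof.

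### 4.2 Logarithmically many phases and a superpolynomial factor are necessary

**Proposition 2 (Too few phases).** *For all $r,n\ge1$, there is a class specified by supports alone, with $N,H=O(r^22^rn)$, such that $D_H=1$ and $S_H^{(r)}\le4^{-n}$.*

**Proposition 3 (A persistent quasi-polynomial gap).** *For every $k\ge1$, there is a class with $N,H=\Theta(k8^k)$ such that $D_H\ge2^{k^2-1}S_H^{(r)}>0$ for all $r\le2^{k-1}$. Its support graph is acyclic apart from an absorbing state.*

The first construction forces several trips out and back along a line. The second rewards an immediate reaction to delays that the state does not record. Both are in Appendix D. Table 1 collects the consequences, taking $n=2^r$ in Proposition 2.

Table 1: The worst ratio $D_H/S_H^{(r)}$. Every lower bound uses $N=O(H)$ states.

| Phases $r$ | Worst ratio |
|---|---|
| $1$ | at least $2^{\Omega(H)}$ |
| $(\tfrac12-o(1))\log_2H$ | at least $\exp(H^{1/2-o(1)})$ |
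| $\lceil C\log^5H\rceil$ | at most $(NH)^{O(\log^5H)}$ |
| $H^{1/3-o(1)}$ | at least $H^{\Omega(\log H)}$ |

## 5 What freezing actually buys

### 5.1 The largest communicating class controls the gap

Draw an edge $x\to y$ if some row in $\mathcal Q_x$ charges $y$. Let $w$ be the size of the largest strongly connected component.

**Theorem 4 (The frozen gap).** *With an absolute implied constant,*
$$S_H\le D_H\le(NH)^{O(w\log^5H)}S_H.$$
*There are classes with arbitrarily large $w$ and $N,H=O(w)$ for which $D_H=1$ and $S_H\le2^{-\Omega(w)}$.*

A compactor that can lose records but never restore them has $w=1$, although $k$ records give $2^k$ states. Its logarithmic gap is therefore $O((k+\log H)\log^5H)$. The proof merges the phases of Theorem 1 (Appendix C).

### 5.2 An efficient bound cannot recover that gap

**Proposition 5 (Inapproximability).** *For every fixed $\delta>0$, approximating $S_H$ within a factor $2^{N^{1-\delta}}$ is NP-hard, even for explicitly given rational row polytopes and $H\le3N$.*

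In contrast, Theorem 1 shows that ordinary dynamic programming approximates the worst case with polylogarithmically many updates within a quasi-polynomial factor. Appendix D.3 gives the reduction.

### 5.3 A few untested bits remove most of the gap

**Corollary 6 (Hidden state).** *Take $r$ from Theorem 1. Consider frozen chains on $\mathcal E\times\{1,\dots,r\}$ whose next visible state from $(x,i)$ has a law in $\mathcal Q_x$. With visible initial law $\mu$ and loss $L$, their worst risk lies between $(eNH^2)^{-r}D_H$ and $D_H$.*

*Proof.* The visible process has compatible conditional rows, which gives the upper bound. For the lower bound, delete empty phases from an optimal schedule. In hidden state $i$, apply $P_i$ and independently advance to the next phase, if there is one, with probability $1/\ell_i$. The intended schedule occurs with probability at least $\prod_i(e\ell_i)^{-1}\ge(eH)^{-r}$. □

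The hidden state occupies only $5\log_2\log H+O(1)$ bits.

## 6 Discussion

Up to a quasi-polynomial factor, the time-varying bound is the worst case of a system that is rarely updated, or of a frozen system with very little hidden state. An exponentially better certificate requires excluding both possibilities. It also requires a large communicating class, and in general it requires solving an NP-hard problem.

The exponents are not tight. The required number of phases lies between orders $\log H$ and $\log^5H$. For polynomial $N$, the remaining logarithmic gap lies between orders $\log^2H$ and $\log^6H$.

## A Detailed positioning and a reading guide

Four ingredients of the main proof are established. Averaging a policy under its occupation measure is standard (Altman, 1999). A maximal dissociated family spans the remaining elements with coefficients in $\{0,\pm1\}$ (Tao & Vu, 2006). Reserving flexible pieces for a final correction is the absorption method (Rödl et al., 2006). Counting large increments by determinant growth is the elliptical potential argument (Abbasi-Yadkori et al., 2011).

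The new step cuts the averaged walk into pieces whose labels have mean zero, each of which is a legal modification of the original leg. Appendix B proves everything it uses. Appendices C and D use three classical results, which are stated where needed.

## B Proof of the few-update theorem

Put
$$\Lambda=\lceil\log_2(2H)\rceil,\qquad m=C_0\Lambda^4,\qquad \lambda=30\log(NH),$$
where $C_0$ is a sufficiently large absolute integer. Implied constants in Sections B.2–B.4 do not depend on $C_0$. Row sums are never used.

### B.1 Reduction to one round

A *leg* is a triple $(x,y,\ell)$, marked *open* or *frozen*. Its value is, respectively,
$$v(x,y,\ell)=\log\max_{P_1,\dots,P_\ell\in\mathcal C}(P_1\cdots P_\ell)(x,y),\qquad 
\bar v(x,y,\ell)=\log\max_{P\in\mathcal C}P^\ell(x,y).$$
These agree for $\ell\le1$. Write $v^*=\max_z[v(x,z,\ell)+v(z,y,\ell')]$. Expanding over the intermediate state gives
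$$v^*\le v(x,y,\ell+\ell')\le v^*+\log N. \tag{3}$$

A *move* replaces an open leg by three consecutive legs with the same outer endpoints, marked open, frozen, open. Zero lengths are allowed, and neither new open leg may be longer than the original. The *shift* of a move is its change in total length, and its *gain* is its change in total value. It is *complete* if both new open legs have length zero. The *null move* changes nothing.

**Lemma 7 (One round).** *Suppose $m\le H$. Consider at most $m$ open legs $(x_b,y_b,\ell_b)$ of finite value, with $1\le\ell_b\le H$. Put*
$$g_b(d)=v(x_b,y_b,\ell_b+d)-v(x_b,y_b,\ell_b),$$
*with value $-\infty$ at negative lengths. Assume*
$$\sum_bg_b(d_b)\le m\log N\quad\text{whenever}\quad\sum_bd_b=0. \tag{4}$$
*Then one can choose a move for each leg so that the total shift is zero, the total gain is at least $-O(m\lambda)$, and at most $m/12$ moves are incomplete.*

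*Proof of Theorem 1 from Lemma 7.* The left inequality in (2) is immediate. Assume $D_H>0$, and choose $x,y$ with
$$\mu(x)e^{v(x,y,H)}L(y)\ge D_H/N^2.$$
We maintain a succession of legs from $x$ to $y$ of total length $H$, with at most $m/4$ open legs. Initially there is one open leg. Legs of length zero are always deleted.

Let $T$ be the total open length, and suppose $T>m$. Redistribute $T$ among the open legs, keeping their endpoints, so as to maximize their total value. Then use (3) to subdivide them into legs of length at most $\lceil2T/m\rceil\le3T/m$. This produces at most $m/2+m/4$ open legs and loses at most $m\log N$.

By the left inequality in (3), no redistribution among the subdivided legs exceeds the maximum just attained. Hence (4) holds. After Lemma 7, at most $m/6$ open legs remain, with total length at most $(m/6)(3T/m)=T/2$. At most $m$ frozen legs have been added.

After at most $\Lambda$ rounds, $T\le m$. Subdivide the remaining open legs into unit legs, losing at most $m\log N$, and mark them frozen. There are now at most $m(\Lambda+1)$ legs, all frozen. The total loss is
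$$O(m\Lambda\lambda)=O(\log^5H\,\log(NH)).$$
Their maximizing kernels form the required schedule when $C$ is large enough. □

For the proof of Lemma 7, set
$$k=2\Lambda,\qquad \eta=\frac1{10\sqrt m},\qquad B=100H.$$

### B.2 A spliced walk supplies the moves

Fix a leg $(x_b,y_b,\ell)$ and maximizing kernels $P_0,\dots,P_{\ell-1}$. Define
$$\alpha_t(x)=(P_0\cdots P_{t-1})(x_b,x),\qquad 
\beta_t(x)=(P_t\cdots P_{\ell-1})(x,y_b),$$
$$W=\beta_0(x_b),\qquad f_t(x)=\frac{\alpha_t(x)\beta_t(x)}W,\qquad F(x)=\sum_{t<\ell}f_t(x).$$
Each $f_t$ is a probability law. Where $F(x)>0$, put
$$\bar P(x,\cdot)=\sum_{t<\ell}\frac{f_t(x)}{F(x)}P_t(x,\cdot).$$
Use any admissible row elsewhere. Convexity gives $\bar P\in\mathcal C$.

**The walk.** A *position* is a pair $(x,t)$ with $f_t(x)>0$. Start at $(X_0,\tau_0)=(x_b,0)$ and stop when $\tau_j=\ell$. Otherwise, step $j$ has two parts.

1. Draw $\tau_j'=t'<\ell$ with probability $f_{t'}(X_j)/F(X_j)$. Call $(X_j,\tau_j,\tau'_j)$ a *splice*.
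2. Draw $X_{j+1}=y$ with probability $P_{t'}(X_j,y)\beta_{t'+1}(y)/\beta_{t'}(X_j)$, and set $\tau_{j+1}=t'+1$.

From any position, the walk can stop by always drawing $\tau'_j=\tau_j$. Its finitely many nonterminal positions are therefore transient, so the balance equations for expected visits have a unique solution. That solution is $f$, since part 1 preserves $f$, part 2 carries $f_t$ to $f_{t+1}$, and $f_0$ is the initial law. Consequently, the expected number of steps is $\ell$, and
$$\mathbb E\,\#\{\text{splices equal to }(x,t,t')\}=\frac{f_t(x)f_{t'}(x)}{F(x)}. \tag{5}$$
This expression is symmetric in $t$ and $t'$.

**Jumps.** Give a splice $(x,t,t')$ the shift and *price*
$$d=t-t',\qquad p=\log\frac{\beta_{t'}(x)}{\beta_t(x)}.$$
Call a position *common* if $f_t(x)\ge e^{-\lambda}$. If both $(x,t)$ and $(x,t')$ are common, call $(d,p)$ a *jump* of this leg. Then $(-d,-p)$ is also a jump.

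A jump defines a move with open legs $(x_b,x,t)$ and $(x,y_b,\ell-t')$ and an empty frozen leg. Its shift is $d$, and its gain is at least
$$\log\frac{\alpha_t(x)\beta_{t'}(x)}W=\log f_t(x)+p\ge p-\lambda. \tag{6}$$
By (3), also $g_b(d)\ge p-\lambda$.

**Stretches.** A *stretch* consists of $n$ consecutive steps of the walk, where $1\le n\le B$. Suppose it runs from position $(x,t)$ to position $(y,u)$. Its move consists of
$$\text{open }(x_b,x,t),\qquad\text{frozen }(x,y,n),\qquad\text{open }(y,y_b,\ell-u).$$
The shift $t+n-u$ equals the sum of its splice shifts. Define its price as the sum of its splice prices. If the stretch is the whole walk, its move is complete.

Call a stretch *valid* if all its splices involve only common positions and its gain is at least its price minus $\lambda$. Thus valid stretches obey the same gain bound as jumps. We claim that
$$\mathbb E\,\#\{\text{invalid stretches}\}\le\eta/100. \tag{7}$$

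Fix the type $(x,t,n,y,u)$. Multiplying the probability of step $j$ by the exponential of its price gives
$$\frac{f_{\tau'_j}(X_j)}{F(X_j)}P_{\tau'_j}(X_j,X_{j+1})\,
\frac{\beta_{\tau_{j+1}}(X_{j+1})}{\beta_{\tau_j}(X_j)}.$$
The last factors telescope, and $(x,t)$ is visited $f_t(x)$ times in expectation. Summing over intermediate choices yields
$$\mathbb E\sum_{\text{stretches of this type}}e^{\text{price}}
\le\frac{\alpha_t(x)\bar P^{\,n}(x,y)\beta_u(y)}W\le e^{\text{gain}}.$$
The gain depends only on the type. So the expected number of these stretches with price exceeding gain plus $\lambda$ is at most $e^{-\lambda}$. There are at most $N^2H^2B$ types.

By (5), the expected number of splices involving an uncommon position is at most $2NHe^{-\lambda}$. Each lies in at most $B^2$ stretches. The expectation in (7) is thus at most $20100N^2H^3e^{-\lambda}$. This proves (7), since $H\ge2$ and $m\le H$.

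### B.3 Reserves give every jump a bounded label

Prices can be arbitrarily large. We use (4) to encode them in few bounded coordinates.

Call a set of at most $k$ legs *profitable* if some shifts on it sum to zero and satisfy $\sum g_b(d_b)>100k\lambda$. By (4), a maximal disjoint family of profitable sets has at most $m/(100k)$ members. Set aside its legs, at most $m/100$ in total, and give them null moves. No profitable set remains.

A family of integers is *dissociated* if all its subset sums are distinct. For $j$ integers in $[-H,H]$, this forces $2^j\le jH+1$. Since $2^k\ge4\Lambda H>kH+1$, such a family has fewer than $k$ members.

Let $R=\lceil k/\eta\rceil$. Successively extract $R+1$ *reserves*. Each is a maximal family of jumps with dissociated shifts, taken from distinct unused legs. Those legs then become used. A reserve may be empty. For large $C_0$, the reserves use at most
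$$(R+1)k=O(\Lambda^2\sqrt m)\le m/100$$
legs. Call the remaining legs *working legs*.

Consider a reserve $\{(d_i,p_i)\}$ and a jump $(d,p)$ of a leg that was still unused after its extraction. Then there are $\epsilon_i\in\{0,\pm1\}$ with
$$d=\sum_i\epsilon_id_i,\qquad 
\Big|p-\sum_i\epsilon_ip_i\Big|\le\sigma:=101k\lambda. \tag{8}$$
The first relation follows from maximality. Given any such relation, apply $(d,p)$ and the jumps $-\epsilon_i(d_i,p_i)$ with $\epsilon_i\ne0$. They involve at most $k$ legs and have total shift zero. By (6) and the absence of profitable sets,
$$p-\sum_i\epsilon_ip_i-k\lambda\le100k\lambda.$$
Reversing all the jumps gives the other inequality.

From now on, $(d_i,p_i)$ denotes the last reserve. Choose its coefficients $\epsilon(d)$ in (8) so that $\epsilon(-d)=-\epsilon(d)$. Pad with zeros, and give each jump of a working leg the *label*
$$z=\Big(\epsilon(d),\ \frac{p-\sum_i\epsilon_i(d)p_i}{\sigma}\Big)\in\mathbb Z^{k-1}\times\mathbb R.$$
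Splices involving an uncommon position get label zero. Every splice label has Euclidean norm at most $\sqrt k$, and exchanging $t,t'$ reverses its sign. By (5),
$$\mathbb E\,[\text{sum of the labels along the walk}]=0. \tag{9}$$
The label of a stretch is the sum of its splice labels. A null move has label and price zero.

**Final correction.** Suppose each working leg receives a valid stretch or a null move, and the labels sum to $(u,\rho)$ with
$$\|u\|_1+|\rho|\le R. \tag{10}$$
The total shift is $\sum_iu_id_i$, and the total price is $\sum_iu_ip_i+\sigma\rho$.

For each $i$, assign $|u_i|$ of the first $R$ reserves to imitate $-\operatorname{sgn}(u_i)(d_i,p_i)$ through (8). By (10), no reserve is needed twice. Give all other reserve legs null moves. The total shift is now zero, and the total price is at least $-R\sigma$. Every move gains at least its price minus $\lambda$, so the total gain is at least
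$$-R\sigma-m\lambda=-O(m\lambda).$$
It remains to achieve (10) with few incomplete moves.

### B.4 Most working legs can be frozen together

Number the working legs $1,\dots,M$. We construct positive definite matrices $A_0\preceq\dots\preceq A_M$ and write $\|z\|_b^2=z^\top A_b^{-1}z$. Start with $A_0=(k/\eta^2)I$. Every splice label then has norm at most $\eta$ in all these norms.

**A nearly mean-zero law of moves.** Given $A_{b-1}$, cut the walk of leg $b$ into consecutive stretches. End a stretch as soon as its label has $\|\cdot\|_{b-1}$-norm at least $\eta$, it has $B$ steps, or the walk stops. Each stretch label has norm at most $2\eta$.

Let $J\ge1$ be the number of stretches. Define a probability law $\nu_b$ by giving each possible stretch its expected number of occurrences in this partition, divided by $\mathbb EJ$. It has finite support, and its mean label is zero by (9).

Let $\theta_b$ be the $\nu_b$-probability that the label has norm at least $\eta$. The expected number of stretches with $B$ steps is at most $\ell_b/B\le0.01$. Hence
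$$\mathbb EJ-1\le\theta_b\,\mathbb EJ+0.01.$$
At most $2(J-1)$ stretches are incomplete. Their $\nu_b$-probability is therefore at most $2\theta_b+0.02$.

Replace invalid stretches by the null move, and let $Z_b$ be the resulting random label. By (7), this changes probability at most $\eta/100\le0.001$. Thus
$$\|Z_b\|_{b-1}\le2\eta,\qquad 
\|\mathbb EZ_b\|_{b-1}\le\frac{\eta^2}{50},\qquad 
\Pr(\text{incomplete})\le2\theta_b+0.021. \tag{11}$$

Call the leg *wide* if $\theta_b\ge0.01$, and *narrow* otherwise. With $\Sigma_b=\mathbb EZ_bZ_b^\top$, set
$$A_b=\begin{cases}A_{b-1}+\Sigma_b/(2\eta),&b\text{ wide},\\ A_{b-1},&b\text{ narrow}.\end{cases}$$

**Few legs are wide.** A wide leg has $\mathbb E\|Z_b\|_{b-1}^2\ge\eta^2/200$. Hence
$$\frac{\det A_b}{\det A_{b-1}}\ge1+\frac{\operatorname{tr}(A_{b-1}^{-1}\Sigma_b)}{2\eta}\ge1+\frac\eta{400}.$$
Every stretch label has Euclidean norm at most $B\sqrt k$, so $A_M\preceq(1+mB^2)A_0$. For large $C_0$, the number of wide legs is at most
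$$\frac{k\log(1+mB^2)}{\log(1+\eta/400)}=O(\Lambda^2\sqrt m)\le m/100.$$

**Backward selection.** Put $s_M=0$. For $b=M,\dots,1$, we choose a move with label $z_b$ and put $s_{b-1}=s_b+z_b$. Let $I_b$ indicate that the leg is narrow and its chosen move is incomplete. We arrange that
$$\|s_{b-1}\|_{b-1}^2+2000\eta^2I_b\le\|s_b\|_b^2+100\eta^2. \tag{12}$$
Since $100m\eta^2=1$, induction gives $\|s_b\|_b\le1$ whenever a choice is made.

For a narrow leg, draw the move at random. By (11), the expected left side of (12) is at most
$$\|s_b\|_b^2+5\eta^2+2000(0.041)\eta^2.$$
Some move therefore satisfies (12).

For a wide leg, use coordinates in which $A_{b-1}=I$, and write $s=s_b$. Since $A_b\preceq(1+2\eta)I$, we have $|s|\le2$. The variable $\xi=\langle s,Z_b\rangle$ satisfies $|\xi|\le4\eta$ and $|\mathbb E\xi|\le\eta^2/25$.

Among the support of $Z_b$ and the null move, choose $z_b$ to minimize $a=\langle s,z_b\rangle$. Then $-4\eta\le a\le0$ and $(4\eta-\xi)(\xi-a)\ge0$. Taking expectations gives
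$$a\le-\frac{s^\top\Sigma_bs}{4\eta}+|\mathbb E\xi|.$$
Using $I-X\preceq(I+X)^{-1}$ for $X\succeq0$, we obtain
$$|s+z_b|^2\le s^\top\Big(I-\frac{\Sigma_b}{2\eta}\Big)s+5\eta^2\le\|s\|_b^2+5\eta^2.$$
This proves (12).

Summing (12) gives $\|s_0\|_0\le1$ and $\sum_bI_b\le m/20$. The first bound says that $s_0$ has Euclidean norm at most $\sqrt k/\eta$. Its coordinates therefore have absolute sum at most $k/\eta\le R$, which is (10).

Incomplete moves occur only on legs set aside, reserve legs, wide legs, and legs with $I_b=1$. Their number is at most $3m/100+m/20<m/12$. This proves Lemma 7 and Theorem 1. □

## C Merging phases into a frozen kernel

We use two classical facts.

- **Last exits** (van Aardenne-Ehrenfest & de Bruijn, 1951). List the successive exits from each state of a finite walk. After any permutation of the nonfinal entries within each list, the lists describe another walk with the same endpoints and length.
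- **Types** (Cover & Thomas, 2006, Chapter 11). If $n$ draws on $q$ symbols use probabilities $n_i/n$, then the counts equal $(n_i)$ with probability at least $(n+1)^{-q}$.

*Proof of Theorem 4.* Take the schedule from Theorem 1 and delete empty phases, leaving $r\le H$ of them. At a cost of $N^{r+1}$, fix its boundary states $x_0,\dots,x_r$. It suffices to find $P\in\mathcal C$ with
$$P^H(x_0,x_r)\ge H^{-O(rw)}\prod_iP_i^{\ell_i}(x_{i-1},x_i). \tag{13}$$

Let $I_x$ contain the phases $i$ for which $x$ lies on a walk from $x_{i-1}$ to $x_i$ in the support graph. Call $x$ *shared* if $q_x=|I_x|\ge2$. If $i<j$ belong to $I_x$, then $x$ communicates with both $x_i$ and $x_{j-1}$. A shared state of any phase thus communicates with one of that phase's endpoints. Hence $\sum_{x\text{ shared}}q_x\le2rw$.

Expand the product in (13) over walks, coloring each step by its phase. At a shared state, let $n_{x,i}$ count nonfinal exits of color $i$. One choice of all these counts carries at least a fraction $(H+1)^{-2rw}$ of the weight. Fix it, write $n_x=\sum_in_{x,i}$, and define
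$$\pi_x(i)=\frac{n_{x,i}+1}{n_x+q_x},\qquad P(x,\cdot)=\sum_{i\in I_x}\pi_x(i)P_i(x,\cdot).$$
At other states, use the row of the unique relevant phase, or any admissible row if there is none.

For each retained walk, interleave the nonfinal exits at shared states in every way that preserves their order within each color. These interleavings give colored walks from $x_0$ to $x_r$. They are all distinct, because stable sorting by color recovers the original lists. They also have the original product of transition weights.

In the expansion of $P^H$, each exit from a shared state has an additional factor $\pi_x(i)$. For $n_x>0$,
$$\pi_x(i)\ge\frac{n_{x,i}}{n_x}\cdot\frac{n_x}{n_x+q_x}.$$
By the type bound, the factors at $x$, summed over interleavings, are at least $(H+1)^{-q_x}e^{-q_x}(2H)^{-1}$. The last factor pays for the final exit. This bound also holds when $n_x=0$. Multiplying over shared states proves (13).

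The lower bound is the construction of Proposition 2 with $r=1$, which has $N,H,w=\Theta(n)$. □

## D Exact constructions

### D.1 Trips out and back

*Proof of Proposition 2.* We describe a directed graph and allow every probability row supported on its edges. Put
$$q=2^r,\qquad a=rq(2n+1),\qquad c=a+q,\qquad H=a+rc+q-1.$$
For $0\le i<r$, create junctions $(i,0),\dots,(i,n)$. Join consecutive junctions in both directions by paths of length $q$. Attach a cycle of length $c+2^i$ at $(i,n)$, and join $(i,0)$ to $(i+1,0)$ by a path of length $q$. All these routes have disjoint interiors. Start at $(0,0)$. Only $(r,0)$ has loss one, and it leads to an absorbing state of loss zero.

A walk reaching $(r,0)$ at time $H<(r+1)c$ traverses attached cycles at most $r$ times. Their powers of two must sum to $2^r-1$ modulo $2^r$. This requires at least $r$ terms, with equality only when each power occurs once. The walk must therefore visit every far junction. That takes at least $a$ steps outside the attached cycles, and exactly $a$ are available.

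There is consequently one successful walk. It goes directly out, around the cycle, and back on each line. A time-varying sequence can follow it, so $D_H=1$.

With at most $r-1$ switches, one of the $r$ trips uses a single kernel. That trip leaves each of $n$ junctions twice, by different edges. Each such pair has probability at most $1/4$, so $S_H^{(r)}\le4^{-n}$. Finally, the successful walk visits every nonabsorbing state, so $N\le H+2$. □

### D.2 Unrecorded delays

*Proof of Proposition 3.* Put $q=2^k$ and $n=4^k$. We first use nonnegative weights, equal to one unless specified.

For $0\le i<k$, block $i$ has decision states $u_0,\dots,u_n$ and exit states $e_1,\dots,e_n$. The action *continue* at $u_{t-1}$ leads through a chance state to $u_t$ by two routes. The ordinary route has total length $q$ and weight one. The delayed route has total length $q+2^i$ and weight $\varepsilon2^t$.

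The action *exit* at $u_t$ leads to $e_t$ in one step with weight $2^{-t}$. Continuing is forced at $u_0$ and exiting at $u_n$. Elsewhere all mixtures are allowed. Paths of length $q$ join $e_t$ to $e_{t+1}$, and $e_n$ starts the next block. Start at the first $u_0$. Only the last block's $e_n$ has loss one, and it has no outgoing weight.

For $\varepsilon\le2^{-n}$, halve every one-step weight and send the missing mass to an absorbing state of loss zero. This makes the rows stochastic and multiplies all $H$-step risks by $2^{-H}$. We omit this common factor.

An undelayed passage through a block takes $nb'+1$ steps with $b'=q$, wherever it exits. Set $H=k(nq+1)+q-1$. Success requires delays summing to $2^k-1$. There must be at least $k$ delays, with equality only when each block has one. Uniformly over schedules, risk is therefore
$$\varepsilon^k\Big(\prod_iW_i+O(\varepsilon)\Big),$$
where $\varepsilon W_i$ is the weight of passing block $i$ with one delay, given one delay in each earlier block.

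Under that condition, $u_t$ has an early and a late arrival time, differing by $2^i<q$. Exiting as soon as the arrival is late gives $W_i=\sum_t2^t2^{-t}=n$.

Now take an $r$-phase schedule. Call $t$ *special* if its two arrival times lie in different phases. The intervals between these times are disjoint, so a block has at most $r-1$ special indices. A delay on the route into $u_s$, followed by exit at $u_t$, contributes $2^{s-t}$ times the probability of its decisions.

If $[s,t]$ contains no special index, that probability equals the probability $\pi_t$ of exiting at $t$ under early decisions. These terms total at most $\sum_t\pi_t\sum_{s\le t}2^{s-t}\le2$. Terms whose first special index in $[s,t]$ is $j$ total at most $\sum_{s\le j}2^{s-j}\le2$.

Hence $W_i\le2r\le2^k$. For sufficiently small $\varepsilon$, the ratio of risks is at least $\frac12(n/2^k)^k=2^{k^2-1}$. □

### D.3 Frozen risk encodes disjoint paths

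*Proof of Proposition 5.* Given a digraph $G=(V,E)$ and distinct vertices $s_1,t_1,s_2,t_2$, deciding whether vertex-disjoint paths $s_1\to t_1$ and $s_2\to t_2$ exist is NP-complete (Fortune et al., 1980). Delete the outgoing edges of $t_1$ and $t_2$.

Take $n$ copies of $G$. Add *links* $t_1^j\to s_1^{j+1}$ and $t_2^{j+1}\to s_2^j$ for $j<n$, and a turning link $t_1^n\to s_2^n$. Each link is survived with probability $\varepsilon=4^{-n}$. Add an edge from $t_2^1$ to a new state $o$, and a loop at $o$.

Subdivide every edge except the turning link into two steps. Failures and dead ends lead to an absorbing state. At other vertices of the copies, allow all mixtures of outgoing edges. Start at $s_1^1$, let $L=\mathbf 1_o$, and take $H=2n|V|+1$.

Since $H$ is odd, success requires using the turning link, and hence at least $2n-1$ links. If disjoint paths exist, a deterministic frozen kernel follows them. Thus $S_H\ge\varepsilon^{2n-1}$.

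Suppose they do not exist, and fix a kernel. Within copy $j$, let $h_i(x)$ be the probability of reaching $t_i$ from $x$ without using a link. Then $h_1+h_2\le1$. Put $a_j=h_1(s_1)$ and $b_j=h_2(s_2)$.

If $a_j>0$, some path from $s_1$ to $t_1$ stays in $\{h_1\ge a_j\}$. Otherwise, stopping on first leaving that set would give $h_1(s_1)<a_j$. The same holds for $h_2$ and $b_j$. If $a_j+b_j>1$, those two paths would be disjoint. Hence $a_jb_j\le1/4$.

Successful walks using exactly $2n-1$ links have probability at most $\varepsilon^{2n-1}\prod_ja_jb_j$. Walks using more have total probability at most $\varepsilon^{2n}$. Therefore
$$S_H\le2\cdot4^{-n}\varepsilon^{2n-1}.$$

The two cases differ by a factor of at least $4^n/2$. Also $n|V|\le N=O(n|V|^2)$, so $H\le3N$. Taking $n$ to be a sufficiently large fixed power of $|V|$ proves the claim. □
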